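# Optimal Hovering Accuracy of a Quadrotor with an Unknown Vertical Center-of-Mass Offset under Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a quadrotor can bring its center of mass (CoM) to a hover set point when the vertical offset between the CoM and the sensors is unknown. The vehicle starts from a known state of rest and flies in still air with bounded thrust, angular velocity and angular acceleration. Its attitude is measured exactly, and its translational sensors have white noise. We prove that, for every controller and almost every offset, the mean-square CoM error cannot decay faster than $t^{-2/3}$ with a position sensor, or $t^{-4/5}$ with position and velocity sensors. We find the best leading constants and construct controllers that come arbitrarily close to them with all ten inertial parameters unknown. The rate $1/t$ becomes attainable if the vertical offset is known or an accelerometer is added. We also obtain the optimal exponents and constants when higher derivatives of the angular velocity are limited.

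## I. Introduction

Payloads and batteries move the center of mass (CoM) of a quadrotor away from the point tracked by its sensors. A horizontal offset produces a moment, so it reveals itself in hover. A vertical offset produces no moment and shows in the measurements only when the vehicle tilts. Tilting, in turn, pushes the vehicle off its set point.

Offsets have been estimated by adaptive laws [1] and by filters [2]. Recently, Thapa and Bai [3] combined geometric control [4] with integral concurrent learning [5] to estimate the mass, the horizontal offset and the principal inertias without an accelerometer. For noise-free measurements, they state local exponential convergence of the true CoM under finite excitation. They set the vertical offset to zero and leave its identification open. It is known that observing a sensor lever arm requires rotation [6], and informative maneuvers have been designed numerically [7], [8]. These works do not give the least tracking error that any controller must incur to learn the offset.

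Bounds of that kind have been studied for linear-quadratic control, where the regret often grows as $\sqrt T$ [9], [10]. Liu [11] finds other rational exponents, including $T^{1/3}$, for discrete-time linear families with an input penalty, without leading constants. Gradina [12] finds the sharp constant of $\sqrt T$ in a scalar repeated-decision model. These results do not apply to a nonlinear vehicle in continuous time with hard actuator limits, where the price of information depends on the probing frequency.

The contribution of this paper is the exact limit on extending [3] to the vertical offset under measurement noise. We assume still air, a known initial state of rest, exact attitude measurements, white translational sensor noise, and bounded thrust, angular velocity and angular acceleration. For the position and velocity sensors used in [3], we show that

$$
\inf_{\text{controllers}}\ \limsup_{t\to\infty}\ t^{4/5}\sup_{\theta}\mathbb E_\theta|x(t)|^2=\left(\frac{5g^2\sigma_1^8}{A^6}\right)^{1/5}.
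$$

Here $x$ is the CoM error, $\theta$ ranges over a compact set of inertial parameters, $\sigma_1^2$ is the velocity noise intensity, and $A$ is the angular acceleration limit. Our results include (i) a lower bound for the full nonlinear model, valid for almost every offset even if the other nine parameters are known, and (ii) a controller that approaches the bound with all ten unknown by flying a shrinking cone of increasing frequency. In this model, finite excitation cannot attain the optimal rate, and omitting the accelerometer raises the optimal cumulative error from order $\ln T$ to order $T^{1/5}$. As in [9], [10], the lower bound charges information to the control cost. The new step is a sharp inequality that does this for arbitrary rigid-body motions.

Section II gives the model, and Section III constructs the controller. Section IV proves the lower and upper bounds. Section V evaluates the formulas, and Section VI concludes.

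## II. Problem Formulation

### A. Kinematics and Dynamics

Let $e_1,e_2,e_3$ be the standard basis, with $e_3$ pointing down. For $v\in\mathbb R^3$, write $v_3=e_3\cdot v$ and $v_\perp=v-v_3e_3$, and let $v^\times$ be the matrix of $v\times(\cdot)$. Let $x$ be the position of the CoM, $R\in SO(3)$ the attitude, and $\Omega$ the body angular velocity. The sensors track the point $x_o=x-Rr$, where $r$ is the constant offset. As in [3],

$$
\ddot x=ge_3-\frac fm\,b,\qquad b:=Re_3, \tag{1}
$$

$$
\dot R=R\Omega^\times,\qquad J\dot\Omega+\Omega\times J\Omega=M+r\times fe_3, \tag{2}
$$

where $f$ is the thrust, $M$ the moment, $m$ the mass, and $J$ the inertia matrix about the CoM. We call $a:=b-e_3$ the *tilt*. With $\omega:=R\Omega$, we have $\dot b=\omega\times b$.

The set point is the origin. The vehicle starts at rest with $R(0)=I_3$ and $x_o(0)=0$.

### B. Parameters and Measurements

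Write $r=r_\perp+he_3$, where $h$ is the vertical offset. The ten parameters are $\theta=(\vartheta,h)$ with $\vartheta=(m,J,r_\perp)$, and $J$ need not be diagonal. They lie in a known compact set $\Theta=\Theta_0\times[-\bar h,\bar h]$, with $\bar h>0$, on which $J>0$ and $0<m_-\le m\le m_+$. Note that $h$ does not appear in (2).

Define $G(t)=\tfrac12gt^2e_3$ and $F(t)=\int_0^t(t-\tau)fb\,d\tau$. Integrating (1) gives

$$
x=r+G-\frac Fm,\qquad x_o=G-\frac Fm+(I_3-R)r_\perp-ha. \tag{3}
$$

The controller observes $R$ and $\Omega$ exactly, together with

$$
dy_j=x_o^{(j)}\,dt+\sigma_j\,dB_j,\qquad j=0,\dots,k, \tag{4}
$$

where $\sigma_j>0$ and the $B_j$ are independent standard Brownian motions in $\mathbb R^3$. The case $k=0$ is a position sensor, $k=1$ adds a velocity sensor, and $k=2$ adds an accelerometer. Since $R$ is known, body-frame and inertial-frame readings are equivalent.

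### C. Actuator Limits

Fix an integer $n\ge2$ and constants $A,W>0$ and $\bar f>m_+g$. We require $\omega^{(n-2)}$ to be locally absolutely continuous and

$$
0\le f\le\bar f,\qquad |\omega^{(j)}|\le W\ \ (0\le j\le n-2),\qquad |\omega^{(n-1)}|\le A. \tag{5}
$$

The basic case is $n=2$, where the last two limits read $|\Omega|\le W$ and $|\dot\Omega|\le A$. The case $n=3$ also limits the angular jerk, as slew-rate limits on the rotors do.

A controller is a causal map from the observations, and possibly an independent random seed, to $(f,M)$. It is *admissible* if the following holds for every $\theta\in\Theta$ and Wiener-almost every record $y$ on each finite interval: the closed loop (2) has a unique solution, which depends causally and measurably on $y$ and the seed and satisfies (5).

### D. Control Objective

Our objective is to make $\mathbb E_\theta|x(t)|^2$ decay as fast as possible. Define

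$$
\gamma=\frac{n+2}{2n+2-k}\in\left(\tfrac12,1\right],\qquad
K^*(\alpha)=\left(\frac{g^2\alpha^2}{1-\gamma}\right)^{1-\gamma}\left(\frac{\sigma_k^2}{\alpha^2}\right)^{\gamma}. \tag{6}
$$

We have $\gamma=1$ only when $n=k=2$, and then the first factor of $K^*$ is read as $1$. The function $K^*$ is continuous and decreasing, and we set $K^*(0)=\infty$. The error and the effort of a controller are measured by

$$
K(\theta)=\limsup_{T\to\infty}\frac{\int_0^T\mathbb E_\theta|x|^2dt}{\int_1^Tt^{-\gamma}dt},\qquad
\alpha(\theta)^2=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E_\theta|\omega^{(n-1)}|^2dt. \tag{7}
$$

Clearly $\alpha(\theta)\le A$ and $K(\theta)\le\limsup_{t\to\infty}t^\gamma\mathbb E_\theta|x(t)|^2$. We will use the exponent $\beta=\gamma/(2n+4)$, which satisfies

$$
(2n+4)\beta=\gamma,\qquad 2(n-k)\beta=1-\gamma,\qquad 2n\beta\le\tfrac12. \tag{8}
$$

## III. Control Design

The design has two small constants $\varepsilon_0,\eta\in(0,1)$ and a large time $t_0\ge5$. Let $\psi$ be a smooth probability density with compact support in $(0,1)$, and let $\zeta(\tau)=\int_{-\infty}^\tau\psi$.

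### A. Start-Up

On $[0,4]$, apply $M=\varepsilon_0\sum_{i=1}^3\psi(t-i+1)e_i$ and $f=\varepsilon_0\psi(t-3)$. Uniformly over $\Theta$, the quantities $R-I_3,\Omega,\dots,\Omega^{(n-1)}$ are $O(\varepsilon_0)$. By (2),

$$
\frac{d}{dt}(RJ\Omega)=R(M+r\times fe_3).
$$

For $i=1,2,3$, the vector $J\Omega(i)=R(i)^T\int_0^iRM\,dt$ is therefore known and equals $\varepsilon_0(e_1+\dots+e_i)+O(\varepsilon_0^2)$. For small $\varepsilon_0$ these three vectors are independent, so they determine $J$. The increment of $RJ\Omega$ over $[3,4]$ is $(\int_3^4fR\,dt)(r\times e_3)$. The matrix here is $\varepsilon_0I_3+O(\varepsilon_0^2)$, so the increment determines $r_\perp$.

From then on, any smooth commanded attitude that continues the current motion, with body rate $\Omega_c$, is reproduced exactly by

$$
M=J\dot\Omega_c+\Omega_c\times J\Omega_c-r_\perp\times fe_3. \tag{9}
$$

Write the torque-free continuation of the attitude on $[4,5]$ as $\exp(v(t)^\times)$, where $v$ and its first $n$ derivatives are $O(\varepsilon_0)$. On that interval set $f=0$ and command $R=\exp((1-\zeta(t-4))v(t)^\times)$. This returns $R$ smoothly to rest at $I_3$. We fix $\varepsilon_0$ so small that (5) holds on $[0,5]$.

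### B. Position Controller

For $t\ge5$ we use differential flatness [13] and prescribe $F$. Let $\ell(t)$ be the affine function for which $m_+G+\ell$ matches $F$ and $\dot F$ at $t=5$. With $\chi(t)=\zeta(t/t_0-1)$ and the estimates $\hat m,\hat h$ defined below, set

$$
F=\hat mG+(1-\chi)\ell+\chi\hat m\,(r_\perp+\hat he_3-\xi). \tag{10}
$$

The probing signal is the horizontal spiral

$$
\xi=gA_1\nu^{-n-2}u,\qquad \nu=\nu_0t^\beta,\qquad u=\Big[\cos\textstyle\int_0^t\nu,\ \ \sin\int_0^t\nu,\ \ 0\Big]^T. \tag{11}
$$

Here $A_1=(1-2c\eta)A$, where $c$ is the constant in (18). We take

$$
\nu_0^{2n+4}=\frac{g^2A^2}{(1-\gamma)K^*(A)}\quad\text{if }\gamma<1,\qquad \nu_0=1\quad\text{if }\gamma=1. \tag{12}
$$

### C. Attitude Controller

The thrust and the commanded rotation are

$$
f=|\ddot F|,\qquad b=\ddot F/|\ddot F|,\qquad \omega=b\times\dot b, \tag{13}
$$

and $M$ is given by (9). Since $\omega\times b=\dot b$, the solution of $\dot R=\omega^\times R$ with $R(5)=I_3$ satisfies $Re_3=b$.

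### D. Inertial Parameter Estimation

By (3) and (4), the computable signals $dz_j=dy_j-[G+(I_3-R)r_\perp]^{(j)}dt$ satisfy

$$
dz_j=-\big(F^{(j)}/m+ha^{(j)}\big)dt+\sigma_j\,dB_j. \tag{14}
$$

As in [3], [5], we integrate over time windows. We choose weights that separate the two remaining unknowns. The vector $b+e_3$ is orthogonal to $a$, so it removes $h$. The projection $p$ of $a^{(k)}$ onto the plane orthogonal to $F^{(k)}$ removes $m$. For $t\ge4t_0$, form

$$
-\frac{\int_{t/2}^t(b+e_3)\cdot dz_0}{\int_{t/2}^t(b+e_3)\cdot F\,d\tau}
\qquad\text{and}\qquad
-\frac{\int_{2t_0}^tp\cdot dz_k}{\int_{2t_0}^t|p|^2d\tau}. \tag{15}
$$

Clip the first ratio to $[1/m_+,1/m_-]$ and call its reciprocal $m^\circ(t)$. Clip the second to $[-\bar h,\bar h]$ and call it $h^\circ(t)$. For $t<4t_0$, set $m^\circ=m_+$ and $h^\circ=0$. The estimates used in (10) are

$$
\hat m(t)=\int\psi(\tau)\,m^\circ(te^{-\tau/\eta})\,d\tau,\qquad
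\hat h(t)=\int\psi(\tau)\,h^\circ(te^{-\eta\tau})\,d\tau. \tag{16}
$$

These are convolutions in the variable $\ln t$. Hence they are smooth and, whatever the data,

$$
|\hat m^{(j)}|\le C_j\,\eta\,t^{-j},\qquad |\hat h^{(j)}|\le C_j\,\eta^{-j}t^{-j},\qquad j\ge1, \tag{17}
$$

with $C_j$ independent of $\eta$ and $t_0$. In particular,

$$
(\hat mG)^{(2)}=\hat mg\lambda e_3,\qquad
\lambda:=1+\frac{2t\dot{\hat m}}{\hat m}+\frac{t^2\ddot{\hat m}}{2\hat m},\qquad |\lambda-1|\le c\eta, \tag{18}
$$

where $c>0$ depends only on $\psi$ and $m_\pm$.

## IV. Convergence Analysis

We first bound the performance of every controller.

**Theorem 1.** *In the model of Section II, fix an admissible controller and $\vartheta\in\Theta_0$. For Lebesgue-almost every $h\in[-\bar h,\bar h]$,*

$$
K(\theta)\ge K^*(\alpha(\theta))\ge K^*(A).
$$

*In particular, $\limsup_{t\to\infty}t^\gamma\,\mathbb E_\theta|x(t)|^2\ge K^*(A)$ for almost every $h$.*

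*Proof.* Suppose that $K(\theta)<K^*(\alpha(\theta))$ on a set of positive measure. For each $h$ in that set, there are positive rationals $\kappa,\alpha_0,D$ with $\kappa<K^*(\alpha_0)$ such that, for all $t\ge1$,

$$
\int_0^t\mathbb E_\theta|x|^2\le D+\kappa\int_1^t\tau^{-\gamma}d\tau,\qquad
\int_1^t\mathbb E_\theta|\omega^{(n-1)}|^2\le D+\alpha_0^2(t-1). \tag{19}
$$

There are countably many triples, so one triple serves all $h$ in a set $S$ of positive measure. Let $\bar{\mathbb E}$ denote expectation with $h$ uniform on $S$. Below, $C$ denotes a constant independent of $t$ and $T$.

*Logarithmic averages:* For a process $U$, define

$$
\langle U\rangle=\frac1{\ln T}\int_1^T\bar{\mathbb E}\,U(t)\,\frac{dt}t .
$$

This is an expectation under a probability measure, so the Cauchy–Schwarz inequality applies. In this proof, $o(\cdot)$ refers to $T\to\infty$. We use two facts.

- **(F1)** If $U\ge0$, $\bar{\mathbb E}U$ is locally bounded and $q>0$, then $\langle t^{-q}U\rangle=o(1+\langle U\rangle)$. To see this, split the integral at a large fixed time.
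- **(F2)** If $\bar{\mathbb E}|V|\le Ct^{1/4}$ and $0\le q\le\frac12$, then $\langle t^q\dot V\rangle=o(1)$. Indeed, integration by parts shows that $\int_1^Tt^{q-1}\bar{\mathbb E}\dot V\,dt$ is bounded.

Let $s=t^\beta$, and set

$$
X=\langle t^\gamma|x_\perp|^2\rangle,\qquad Z=\langle t^\gamma x_3^2\rangle,\qquad N_j=\langle s^{2(n-j)}|a^{(j)}|^2\rangle\quad(0\le j\le n).
$$

Integrating (19) by parts against the nonincreasing weights $t^{\gamma-1}$ and $t^{-1}$ gives

$$
X+Z\le\kappa+o(1),\qquad \langle|\omega^{(n-1)}|^2\rangle\le\alpha_0^2+o(1). \tag{20}
$$

*Rotational dynamics:* Differentiating $\dot b=\omega\times b$ and using (5), we see that $a,\dots,a^{(n)}$ are bounded by a constant and that

$$
|a^{(n)}|\le|\omega^{(n-1)}|+C\sum_{j=1}^{n-1}|a^{(j)}|. \tag{21}
$$

For $1\le j\le n-1$,

$$
|a^{(j)}|^2=\frac d{dt}\big(a^{(j-1)}\cdot a^{(j)}\big)-a^{(j-1)}\cdot a^{(j+1)}.
$$

Multiply by $s^{2(n-j)}$ and average. By (8), (F2) and Cauchy–Schwarz,

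$$
N_j\le\sqrt{N_{j-1}N_{j+1}}+o(1),\qquad 1\le j\le n-1. \tag{22}
$$

*Translational dynamics:* A controller may cut the thrust while tilted, or turn the vehicle over, so we cannot linearize (1). Instead, we test it against

$$
w=|a|^2e_3-a_\perp .
$$

Since $|a|^2=2(1-b_3)$ and $|a_\perp|^2=1-b_3^2$, we have $w\cdot b=-(1-b_3)^2$. As $f\ge0$, (1) gives

$$
w\cdot\ddot x=g|a|^2+\frac fm(1-b_3)^2\ge g|a|^2 .
$$

Let $V=w\cdot\dot x-\dot w\cdot x$, so that $w\cdot\ddot x=\dot V+\ddot w\cdot x$. We have $\ddot w=2(|\dot a|^2+a\cdot\ddot a)e_3-\ddot a_\perp$. Hence every admissible motion satisfies

$$
g|a|^2\le\dot V+|x_\perp||\ddot a|+2|x|U,\qquad U:=|\dot a|^2+|a||\ddot a|\le C. \tag{23}
$$

We multiply (23) by $s^{2n}$ and average its three terms in turn.

First, $\ddot x$ is bounded. Taylor's formula and the equivalence of norms on affine functions give

$$
|x(t)|+|\dot x(t)|\le C\big(1+\|x\|_{L^2(t,t+1)}\big).
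$$

By (19) and $\gamma>\frac12$, it follows that $\bar{\mathbb E}|V|\le Ct^{1/4}$. So $\langle s^{2n}\dot V\rangle=o(1)$ by (F2).

Second, $s^{2n+4}=t^\gamma$, so $\langle s^{2n}|x_\perp||\ddot a|\rangle\le\sqrt{XN_2}$.

Third, $2|x|\le s^{-3}+s^3|x|^2$, so

$$
2s^{2n}|x|U\le s^{-1}\big(s^{2n-2}U+Ct^\gamma|x|^2\big).
$$

Let $N=\max_jN_j$. Then $\langle s^{2n-2}U\rangle\le N_1+\sqrt{N_0N_2}\le2N$. By (F1) and (20), the third term has average $o(1+N)$. Altogether,

$$
gN_0\le\sqrt{XN_2}+o(1+N). \tag{24}
$$

We claim that $N$ stays bounded as $T\to\infty$. Otherwise, take a sequence along which $N\to\infty$. Since $N_n\le C$, we have $N_n/N\to0$. By (22) and downward induction, $N_j/N\to0$ for every $j\ge1$. Then (24) gives $N_0/N\to0$, which contradicts the definition of $N$.

Now (F1) gives $\langle|a^{(j)}|^2\rangle=o(1)$ for $j<n$. By (20) and (21),

$$
N_n\le\alpha_0^2+o(1). \tag{25}
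$$

*Offset estimation:* The observed information about $h$ is

$$
\mathcal I(t)=\sum_{j=0}^k\sigma_j^{-2}\int_0^t|a^{(j)}|^2d\tau .
$$

Let $L=\langle t^{-\gamma}\mathcal I\rangle$. Integration by parts gives $\gamma L\le\langle t^{1-\gamma}\dot{\mathcal I}\rangle+o(1)$. Since $t^{1-\gamma}=s^{2(n-k)}$, the terms with $j<k$ vanish in the limit by (F1). Thus

$$
\gamma L\le N_k/\sigma_k^2+o(1). \tag{26}
$$

Appendix A shows that, for all $t,\delta>0$,

$$
\Big(\sqrt{\bar{\mathbb E}\,x_3(t)^2}+\delta\Big)\Big(\sqrt{\bar{\mathbb E}\,\mathcal I(t)}+\frac{2\varpi(\delta)}\delta\Big)\ge1, \tag{27}
$$

where $\varpi$ is bounded, depends only on $S$, and tends to zero as $\delta\to0$. Fix $\varepsilon>0$ and take $\delta=\varepsilon t^{-\gamma/2}$. Multiply the first factor by $t^{\gamma/2}$ and the second by $t^{-\gamma/2}$, and average. The Cauchy–Schwarz and Minkowski inequalities give

$$
(\sqrt Z+\varepsilon)(\sqrt L+o(1))\ge1. \tag{28}
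$$

*Combined bound:* Choose a sequence $T\to\infty$ along which $X,Z,L$ and all $N_j$ converge, and use the same letters for the limits. Letting $\varepsilon\to0$ in (28) gives $ZL\ge1$. By (26), $N_k>0$ and $Z\ge\gamma\sigma_k^2/N_k$. If $\gamma=1$, then $k=n$, and (20) and (25) give $\kappa\ge Z\ge K^*(\alpha_0)$, a contradiction.

Now let $\gamma<1$, so that $k<n$. By (22), the sequence $N_j$ is log-convex, and hence $N_j\le N_0^{1-j/n}N_n^{j/n}$. This is the classical interpolation argument for derivatives [14]. Write $N_0=\alpha_0^2\rho^n$. Then (25) gives $N_j\le\alpha_0^2\rho^{n-j}$, and $N_k>0$ forces $\rho>0$. By (24), $g^2N_0^2\le XN_2$. We conclude that

$$
X\ge g^2\alpha_0^2\rho^{n+2},\qquad Z\ge\frac{\gamma\sigma_k^2}{\alpha_0^2\rho^{n-k}} .
$$

The weighted arithmetic–geometric mean inequality now gives

$$
\kappa\ge X+Z\ge\left(\frac X{1-\gamma}\right)^{1-\gamma}\left(\frac Z\gamma\right)^\gamma\ge K^*(\alpha_0),
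$$

where the powers of $\rho$ cancel because $(n+2)(1-\gamma)=(n-k)\gamma$. This contradicts $\kappa<K^*(\alpha_0)$. ∎

**Remark 1.** Taking $\Theta_0$ to be a single point shows that Theorem 1 also covers controllers that know the other nine parameters. An exceptional set of offsets is unavoidable, since a controller may guess $h$ and be right. Statements of this form go back to Le Cam's work on superefficiency [15].

**Remark 2.** Suppose that the vehicle rotates during an expected fraction at most $d$ of the time, asymptotically. Then $\alpha(\theta)^2\le dA^2$, so $K(\theta)\ge d^{1-2\gamma}K^*(A)$ for almost every such $h$. A finite excitation phase followed by steady hover has $d=0$ and $K(\theta)=\infty$. So does any schedule of increasingly rare calibration maneuvers whose duty cycle tends to zero.

We next show that the exponent is attained and that, for $\gamma<1$, the constant cannot be raised.

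**Theorem 2.** *In the model of Section II, let $\varepsilon>0$. For suitable $\varepsilon_0,\eta,t_0$, the controller of Section III is admissible, its estimates of all ten parameters converge in mean square, and*

$$
\limsup_{t\to\infty}\ t^\gamma\sup_{\theta\in\Theta}\mathbb E_\theta|x(t)|^2\le(1+\varepsilon)K^*(A)\qquad\text{if }\gamma<1 .
$$

*If $\gamma=1$, the left side is finite. If instead $h$ is known, the controller with $\hat h=h$ and $\xi=0$ is admissible and has $\mathbb E_\theta|x(t)|^2=O(1/t)$, uniformly in $\vartheta$, for every $n$ and $k$.*

*Proof.* In this proof, $o(1)$ denotes a quantity bounded by a deterministic function that tends to zero as $t\to\infty$, uniformly in $\theta$. Constants in $O(\eta)$ do not depend on $\eta$. We take $\eta$ so small that $c\eta<\frac14$ and $m_+g(1+c\eta)<\bar f$.

*Admissibility:* On $[5,t_0]$, we have $b=e_3$ and $f=m_+g$. For $t\ge t_0$, Appendix B derives from (17) the expansions

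$$
a^{(j)}=\frac{A_1}\lambda\nu^{j-n}\big(\chi\,(e_3^\times)^ju+o(1)\big),\qquad 0\le j\le n, \tag{29}
$$

$$
|\omega^{(j)}|\le\Big(\frac{A_1}\lambda+o(1)\Big)\nu^{j+1-n}\quad(0\le j\le n-1),\qquad f=\hat mg\lambda(1+o(1)). \tag{30}
$$

They hold uniformly in $t_0$ and in the functions $m^\circ,h^\circ$ within their clipping ranges. We have $A_1/\lambda\le A(1-2c\eta)/(1-c\eta)<A$ and $\nu\to\infty$. So (5) holds, with $f>0$, once $t_0$ is large.

For $t\ge2t_0$, (10) gives $F=\hat mG+O(1)$ and $\dot F=\hat mgt(1+O(\eta))e_3+O(1)$. Also, $\ddot F=fb$. For small $\eta$, the direction of $F^{(k)}$ is therefore $e_3+o(1)$. Since $(e_3^\times)^ku$ is a horizontal unit vector, (29) and (8) give

$$
(b+e_3)\cdot F=(1+o(1))\,\hat mgt^2,\qquad
|p|^2=(1+O(\eta)+o(1))\,A^2\nu_0^{2k-2n}\,t^{\gamma-1}. \tag{31}
$$

Thus the denominators in (15) are positive for large $t_0$, which we now fix. The integrands in (15) are smooth, so the integrals are defined for every continuous record by integration by parts. Because $\psi$ vanishes near zero, (16) uses data only up to a fixed fraction, less than one, of the current time. The closed loop is therefore defined uniquely, one interval after another.

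*Mass estimation:* By (14), the first ratio in (15) equals

$$
\frac1m-\frac{\sigma_0\int_{t/2}^t(b+e_3)\cdot dB_0}{\int_{t/2}^t(b+e_3)\cdot F\,d\tau}.
$$

The numerator has second moment $O(t)$ by the Itô isometry. By (31), the denominator is at least a fixed positive multiple of $t^3$. Clipping does not increase the error, and the reciprocal is Lipschitz on the clipping range. Applying Jensen's inequality to (16), we obtain

$$
\mathbb E_\theta(\hat m-m)^2=O(t^{-5}). \tag{32}
$$

*Offset estimation:* Since $p\cdot F^{(k)}=0$ and $p\cdot a^{(k)}=|p|^2$, the second ratio in (15) equals $h-\sigma_k\int p\cdot dB_k\big/\int|p|^2d\tau$. By (31), $\int|p|^2d\tau$ lies between two deterministic bounds of the form

$$
(1+O(\eta)+o(1))\,A^2\nu_0^{2k-2n}\,t^\gamma/\gamma .
$$

Use the lower bound in the denominator and the upper bound in the Itô isometry. The average in (16) costs a further factor of at most $e^{\gamma\eta}$. Hence

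$$
\mathbb E_\theta(\hat h-h)^2\le(1+O(\eta)+o(1))\,\frac{\gamma\sigma_k^2\nu_0^{2n-2k}}{A^2}\,t^{-\gamma}. \tag{33}
$$

The other eight parameters were found exactly during start-up.

*Tracking error:* For $t\ge2t_0$, substituting (10) into (3) gives

$$
x=(h-\hat h)e_3+\xi+\Big(1-\frac{\hat m}m\Big)\big(G+r_\perp+\hat he_3-\xi\big). \tag{34}
$$

By (32), the last term has mean square $O(1/t)$. The first two terms are orthogonal, and $|\xi|^2\le g^2A^2\nu_0^{-2n-4}t^{-\gamma}$. This proves the claim for $\gamma=1$. For $\gamma<1$, the last term is negligible, and

$$
\limsup_{t\to\infty}t^\gamma\sup_\theta\mathbb E_\theta|x|^2\le(1+O(\eta))\left(\frac{g^2A^2}{\nu_0^{2n+4}}+\frac{\gamma\sigma_k^2\nu_0^{2n-2k}}{A^2}\right).
$$

With the choice (12), the two summands equal $(1-\gamma)K^*(A)$ and $\gamma K^*(A)$. Taking $\eta$ small proves the bound.

If $h$ is known and $\xi=0$, then (29) and (30) hold with $A_1=0$ and error terms that tend to zero, by the same calculation. Admissibility and (32) follow as before, and only the last term of (34) remains. ∎

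## V. Numerical Example

Table I lists the exponents given by Theorems 1 and 2. The optimal cumulative error grows as $T^{1-\gamma}$, or as $\ln T$ when $\gamma=1$. As $n\to\infty$, its exponent tends to the value $\frac12$ familiar from [9], [10]. Once the angular jerk is limited, even an accelerometer does not restore the rate $1/t$.

**Table I. Optimal decay exponent $\gamma$ of the mean-square CoM error.**

| Sensors | $n=2$ | $n=3$ | $n=4$ | $K^*(A)$ for $n=2$ |
|---|---|---|---|---|
| Position | $2/3$ | $5/8$ | $3/5$ | $(3g^2\sigma_0^4/A^2)^{1/3}$ |
| Position, velocity | $4/5$ | $5/7$ | $2/3$ | $(5g^2\sigma_1^8/A^6)^{1/5}$ |
| Position, velocity, acceleration | $1$ | $5/6$ | $3/4$ | $\sigma_2^2/A^2$ (lower bound only) |

For an indication of scale, take $n=2$, $A=10\ \mathrm{rad/s^2}$, $\sigma_0=0.005\ \mathrm{m\,s^{1/2}}$ and $\sigma_1=0.02\ \mathrm{m\,s^{-1/2}}$. We evaluate the leading-order formulas at $t=100$ s, without simulating the transient.

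With position alone, the root-mean-square error is $7.5$ mm, and the thrust axis cones at $2.0$ Hz with a tilt of $3.8^\circ$. With velocity added, the error is $3.2$ mm, and the axis cones at $2.6$ Hz with a tilt of $2.2^\circ$. In the second case the frequency grows as $t^{1/10}$, and the vertical mean-square error is four times the horizontal one.

## VI. Conclusion

We found the optimal decay rate of the CoM error of a hovering quadrotor with an unknown vertical offset, for each sensor set and actuator order in Section II. We also found the best constant in every case except $n=k=2$. Neither rate nor constant depends on the size of the offset, and, apart from that case, learning the other nine parameters costs nothing at leading order.

The controller establishes tightness and is not tuned for flight. It relies on exact attitude measurements and still air, and its transient may be long. Matching bounds with attitude noise or wind, and the constant for $n=k=2$, remain open.

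## Appendix A. Derivation of the Estimation Bound

The argument is a symmetric form of the Hellinger mixture bound of Takatsu and Kuchibhotla [16, Th. 7]. We prove it in full.

Fix $\vartheta$ and $t$. Since (2) does not contain $h$, the signals $R,f,F,a$ and $\mathcal I$ are functionals of the record and the seed that do not depend on $h$. By (3), $x_3(t)=h-H$, where $H=F_3(t)/m-\frac12gt^2$ is another such functional.

By (3) and (5), the drift in (4) is a bounded causal functional on $[0,t]$, affine in $h$. For such drifts, Girsanov's theorem [17, Ch. 7] gives a unique law $P_h$ of the record and seed for every real $h$, with

$$
\Lambda_h:=\frac{dP_h}{dP_0}=\exp\big(h\,\Xi-\tfrac12h^2\mathcal I\big),
$$

where $\mathcal I=\mathcal I(t)$ and $\Xi$ does not depend on $h$. Therefore $\sqrt{\Lambda_{h+\delta}\Lambda_{h-\delta}}=\Lambda_he^{-\delta^2\mathcal I/2}$, and

$$
\int\big(\sqrt{\Lambda_{h+\delta}}-\sqrt{\Lambda_{h-\delta}}\big)^2dP_0=2\,\mathbb E_h\big(1-e^{-\delta^2\mathcal I/2}\big)\le\delta^2\,\mathbb E_h\mathcal I. \tag{35}
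$$

Let $\varphi=|S|^{-1/2}\mathbf 1_S$ and $\varpi(\delta)=\|\varphi(\cdot+\delta)-\varphi\|_{L^2(\mathbb R)}$. Then $\varpi\le2$, and $\varpi(\delta)\to0$ by continuity of translation in $L^2$.

In $L^2(dh\otimes P_0)$, define the unit vectors $q_\pm=\varphi(h\pm\delta)\sqrt{\Lambda_{h\pm\delta}}$. Replacing $\varphi(h\pm\delta)$ by $\varphi(h)$ changes each by $\varpi(\delta)$ in norm. So (35) gives

$$
\|q_+-q_-\|\le2\varpi(\delta)+\delta\sqrt{\bar{\mathbb E}\,\mathcal I}.
$$

A shift of the variable $h$ shows that

$$
\int(H-h)q_\pm^2=\bar{\mathbb E}(H-h)\pm\delta,\qquad \|(H-h)q_\pm\|\le\sqrt{\bar{\mathbb E}\,x_3^2}+\delta .
$$

Subtracting the two identities and applying Cauchy–Schwarz, we get

$$
2\delta=\int(H-h)(q_++q_-)(q_+-q_-)\le2\Big(\sqrt{\bar{\mathbb E}\,x_3^2}+\delta\Big)\Big(2\varpi(\delta)+\delta\sqrt{\bar{\mathbb E}\,\mathcal I}\Big),
$$

which is (27).

## Appendix B. Derivation of the Closed-Loop Expansions

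Fix $\eta$. By (10) and (18), $\ddot F=\hat mg\lambda(e_3+q)$, where

$$
q=\frac1{\hat mg\lambda}\,\frac{d^2}{dt^2}\Big[(1-\chi)\ell+\chi\hat m(r_\perp+\hat he_3)-\chi\hat m\,\xi\Big].
$$

The $j$th derivatives of $\hat m,\hat h,\lambda,\chi,1/\hat m$ and $1/\lambda$ are $O(t^{-j})$. This is uniform in $t_0$, since $\chi$ varies only on $[t_0,2t_0]$. Also, $\ell$ is affine with bounded coefficients. Hence the first two terms in the bracket contribute $O(1/t)$ to each $q^{(j)}$. By (8), $\nu^{-n}$ is at least a fixed multiple of $t^{-1/4}$, so this contribution is $o(\nu^{j-n})$.

In the third term, $\dot u=\nu e_3^\times u$. A derivative falling on $u$ produces a factor $\nu$, and one falling on any other factor gains $O(1/t)$. The leading term arises when all derivatives fall on $u$. Since $(e_3^\times)^2u=-u$,

$$
q^{(j)}=\frac{A_1}\lambda\nu^{j-n}\big(\chi\,(e_3^\times)^ju+o(1)\big),\qquad 0\le j\le n. \tag{36}
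$$

In particular, $q=o(1)$, which gives the formula for $f$ in (30).

The map $q\mapsto(e_3+q)/|e_3+q|-e_3$ is smooth near zero, and its derivative at zero is the horizontal projection. By the chain rule, $a^{(j)}$ equals $q_\perp^{(j)}$ plus terms containing at least two factors from $q,\dots,q^{(j)}$, of total differential order $j$. Those terms are $O(\nu^{j-2n})$, and (29) follows.

Finally, differentiating $\omega=b\times\dot b$ gives

$$
\omega^{(j)}=b\times a^{(j+1)}+\sum_{i=1}^j\binom ji\,a^{(i)}\times a^{(j+1-i)} .
$$

The sum is $O(\nu^{j+1-2n})$ by (29), which proves (30).

When $h$ is known and $\xi=0$, the third term in the bracket is absent. Then $q^{(j)},a^{(j)}$ and $\omega^{(j)}$ are all $O(1/t)$ for the orders needed in (5).
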